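# Uniform estimation of quadratic regression functionals over transformations of the response

Claude

*Autonomous unpublished manuscript*

In a regression model whose errors are independent of the covariate, each bounded transformation $\psi$ of the response has its own regression function. We find the exact order of the minimax error for estimating the weighted integral of its squared $\nu$th derivative, simultaneously for all $|\psi|\le1$. The weight is smooth and vanishes near the boundary, and the design density is bounded away from zero. The regression function has Hölder smoothness $s\ge2\nu+1/4$, $s>1/2$. The unknown error density has four moments and weighted Sobolev smoothness $\beta\ge\max(2\nu+1,3)$. Each single functional is then estimable at rate $n^{-1/2}$, but the whole family is not. Its rate is $n^{-(\beta+a)/(2\beta+1)}$, where $a=0$ for $\nu=0$ and $a=\min\{1/(2\nu),1-2\nu/s\}$ for $\nu\ge1$, except that it is $(\log n/n)^{1/2}$ when $\nu=1$ and $s\ge4$. Exact rates are also given for Hölder classes of transformations of order less than one.

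*Keywords:* error density; minimax lower bound; oscillatory integral; quadratic functional

## 1. Introduction

Suppose that $n$ independent pairs $(X_i,Y_i)$ are drawn from the model

$$Y=m(X)+\varepsilon. \tag{1.1}$$

Here $X$ has density $f$ on $[-1,1]$, and $\varepsilon$ is independent of $X$ with mean zero and density $g$. None of $m$, $f$ and $g$ is known. For a bounded Borel function $\psi$ and a given weight $w\ge0$, put $m_\psi(x)=\mathrm E\{\psi(Y)\mid X=x\}$ and

$$\theta_\nu(\psi)=\int[m_\psi^{(\nu)}(x)]^2w(x)\,\mathrm dx,\qquad \nu=0,1,\ldots. \tag{1.2}$$

For the untransformed response, Huang and Fan (1999) estimate this functional by local polynomials and reach the rate $n^{-1/2}$ when $m$ has smoothness above $2\nu+1/2$. After their Lemma 6.2 they observe that the lemmas behind their limit theory also apply to a known $\psi$, because the matrix of their quadratic form does not involve the responses. In applications $\psi$ is often chosen from the data, for instance to dichotomize the response or to maximize explained variation (Breiman and Friedman 1985). A guarantee that covers every such choice must be uniform in $\psi$. We determine how far the $n^{-1/2}$ rate extends in this direction.

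For one quadratic functional of a density or a signal, the threshold $s=2\nu+1/4$ is due to Bickel and Ritov (1988), Donoho and Nussbaum (1990) and Fan (1991). Regression versions are treated by Doksum and Samarov (1995) and Robins *et al.* (2008). Dependence measures that average over indicators of half-lines are studied by Chatterjee (2021) and Dette and Han (2026). For the linear functionals $\int\psi g$, with $\psi$ ranging over a Hölder ball of order $\gamma$ and $g$ of smoothness $\beta$, the uniform rate is $n^{-(\beta+\gamma)/(2\beta+1)}$ when $\gamma<1/2$ (Uppal *et al.* 2019; Liang 2021).

The closest work in method concerns convolution estimators. Escanciano and Jacho-Chávez (2012) and Schick and Wefelmeyer (2013) use the independence in (1.1) to estimate the density of $Y$ at rate $n^{-1/2}$ when $m(X)$ has a sufficiently regular density. Schick and Wefelmeyer (2009a; 2009b) show that such estimators slow down for sums of squares or other powers of observations, with a logarithmic loss for squares. We borrow the convolution idea, but allow $m$ to have arbitrary critical points and flat pieces. We know of no earlier minimax result for the family (1.2).

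Assume the conditions summarized in the abstract and stated as Conditions A in Section 4, and put $s^*=4\nu^2/(2\nu-1)$ for $\nu\ge1$. We prove that the minimax value of $\mathrm E\sup_{|\psi|\le1}|\hat\theta(\psi)-\theta_\nu(\psi)|$ has the following order.

| Case | Rate |
|---|---|
| $\nu=0$ | $n^{-\beta/(2\beta+1)}$ |
| $\nu=1,\ s\ge4$ | $(\log n/n)^{1/2}$ |
| $\nu\ge2,\ s\ge s^*$ | $n^{-\{\beta+1/(2\nu)\}/(2\beta+1)}$ |
| $\nu\ge1,\ s<s^*$ | $n^{-(\beta+1-2\nu/s)/(2\beta+1)}$ |

The first line is the familiar rate for estimating $g$ in total variation, and the contribution lies in the other three. Derivative functionals are easier than the functional with $\nu=0$. For $\nu=1$ and $s\ge4$, uniformity over all bounded transformations costs exactly a factor $(\log n)^{1/2}$. There is also a second smoothness threshold $s^*$, which a single functional does not have. The gain over the first line is lost if the error density may vary with $x$, even smoothly and with constant variance.

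Section 2 gives the analytic estimate that produces these exponents, and Section 3 constructs the estimators. Upper and lower bounds are stated in Sections 4 and 5. The proofs are collected in Section 6.

## 2. Damped oscillatory integrals

Throughout, $w$ is non-negative, infinitely differentiable and not identically zero, with compact support in $(-1,1)$. Let $[s]$ be the largest integer below $s$. For a function $u$ on $[-1,1]$, let $\|u\|_{(s)}$ be $\max_{k\le[s]}\|u^{(k)}\|_\infty$ plus the Hölder constant of order $s-[s]$ of $u^{([s])}$. For a $k$ times continuously differentiable $\Phi$ on the line, put $|\Phi|_k=\max_{j\le k}\|\Phi^{(j)}\|_\infty$. Define

$$\langle u,v\rangle=\int uv,\qquad Q(u,v)=\int u^{(\nu)}v^{(\nu)}w,\qquad Lu=(-1)^\nu(wu^{(\nu)})^{(\nu)},$$

and $B(\Phi,U)=Q(\Phi\circ m,U\circ m)$. Independence in (1.1) gives

$$m_\psi=G_\psi\circ m,\qquad\theta_\nu(\psi)=B(G_\psi,G_\psi),\qquad G_\psi(t)=\int\psi(t+e)g(e)\,\mathrm de. \tag{2.1}$$

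Let $\mu_\Phi$ be the image under $m$ of the signed measure $L(\Phi\circ m)(x)\,\mathrm dx$. If $U(t)=\int\psi(t+e)u(e)\,\mathrm de$, integration by parts yields

$$B(\Phi,U)=\int U\,\mathrm d\mu_\Phi=\int\psi(y)(\mu_\Phi*u)(y)\,\mathrm dy. \tag{2.2}$$

An error $u$ in the estimate of $g$ is therefore smoothed by $\mu_\Phi$ before it meets $\psi$. The amount of smoothing is measured by the Fourier transform

$$\mathcal F\mu_\Phi(t)=\int \mathrm e^{\mathrm ity}\mu_\Phi(\mathrm dy)=\int\mathrm e^{\mathrm itm(x)}L(\Phi\circ m)(x)\,\mathrm dx. \tag{2.3}$$

For $\nu=0$ and constant $m$ this does not decay. For $\nu\ge1$ the amplitude in (2.3) is small where the phase is very flat. Such damping is well known in harmonic analysis; see Cowling *et al.* (1990). We need a bound that is uniform over a Hölder ball.

For a function or measure $u$, write $u^\sharp=(|\mathcal Fu|^2+|(\mathcal Fu)'|^2)^{1/2}$. Let $\Lambda_0=[-1,1]$ and $\Lambda_j=\{t:2^{j-1}<|t|\le2^j\}$ for $j\ge1$. Set

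$$a=0\quad\text{if }\nu=0,\qquad a=\min\Big\{\frac1{2\nu},\,1-\frac{2\nu}s\Big\}\quad\text{if }\nu\ge1. \tag{2.4}$$

For $\nu\ge1$ we have $a=1/(2\nu)$ exactly when $s\ge s^*$.

**Lemma 2.1.** *Let $s>2\nu$ and $\|m\|_{(s)}\le M$. There are numbers $0\le e_j\le C$, which may depend on $m$ but not on $\Phi$, such that*

$$\mu_\Phi^\sharp(t)\le|\Phi|_{2\nu+1}\,2^{-ja}e_j\qquad\text{for }t\in\Lambda_j,\ j\ge0.$$

*If $\nu\ge1$ and $s<s^*$, then also $\sum_je_j\le C$. The constant $C$ depends only on $\nu$, $s$, $M$ and $w$.*

Informally, the two terms in (2.4) arise as follows. If $m(x)=x^k$ with $k\ge2\nu$, the amplitude vanishes to order $k-2\nu$, and the window $|x|\le t^{-1/k}$ contributes $t^{-(k-2\nu+1)/k}$. This is largest for $k=2\nu$. A ripple of height $1/t$ and period $t^{-1/s}$ contributes $t^{-(1-2\nu/s)}$. Both examples are made precise in the proof of the lower bound.

## 3. Estimators

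Transforming the responses cannot give a uniform result. A quadratic form in $\psi(Y_1),\ldots,\psi(Y_n)$ vanishes when $\psi$ is reset to zero at the observed responses, while $\theta_\nu(\psi)$ is unchanged. We therefore estimate $B$ and $G_\psi$ in (2.1) separately.

Split the data into five parts of size $n_0=\lfloor n/5\rfloor$. A regressogram with $J$ bins averages the responses over each of $J$ equal subintervals of $[-1,1]$, and is zero on empty bins. Let $M$ be the bound in Conditions A below.

- From part 1, compute the regressogram with $\lceil n^{1/2}\rceil$ bins and truncate it to $[-M,M]$. Call the result $\hat m$.
- From part 2, compute the average of $Y_i-\hat m(X_i)$ and truncate it to $[-2M,2M]$. Call the result $\hat c$.
- On part 3, form the residuals $\hat\varepsilon_i=Y_i-\hat m(X_i)-\hat c$.
- From parts 4 and 5, compute regressograms $\tilde m_1$ and $\tilde m_2$ with $\lceil n^{1/\{2\min(s,1)\}}\rceil$ bins.

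Let $\chi$ be smooth and even, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Define $H$ by $\mathcal FH=\chi$, and write $H_\lambda(y)=\lambda H(\lambda y)$. With $T=n^{1/(2\beta+1)}$, put

$$\hat g(e)=n_0^{-1}\sum_iH_T(e-\hat\varepsilon_i),\qquad\hat G_\psi(t)=\int\psi(t+e)\hat g(e)\,\mathrm de. \tag{3.1}$$

Next let $K$ be a smooth even kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\ldots,\nu$. Let $S$ be convolution with $h^{-1}K(\cdot/h)$, where $h=n^{-1/(4\nu+1)}$ and functions are extended by zero. Then

$$A=LS+(LS)^{\mathrm T}-SLS$$

is a symmetric integral operator. For $k=1,2$, estimate $\Phi\circ m$ by

$$\hat v_k(\Phi)=\Phi(\hat m)+\Phi'(\hat m)(\tilde m_k-\hat m),$$

and define

$$\hat B(\Phi,U)=\langle\hat v_1(\Phi),A\hat v_2(U)\rangle,\qquad\hat\theta_\nu(\psi)=\hat B(\hat G_\psi,\hat G_\psi). \tag{3.2}$$

Sample splitting, the bias correction in $A$ and linearization about a pilot are standard devices; see Bickel and Ritov (1988) and Laurent (1996).

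## 4. Rates of convergence

Put $b=\max(2\nu+1,3)$ and $N(u)=\|(1+|t|)^\beta u^\sharp(t)\|_2$. Thus $N(g)$ is finite when $g(y)$ and $yg(y)$ both have $\beta$ derivatives in $L_2$.

**Conditions A.** Model (1.1) holds, with $\varepsilon$ independent of $X$, and:

(A1) The weight $w$ is as in Section 2.

(A2) The design density satisfies $f\ge1/M$ on $[-1,1]$.

(A3) $\|m\|_{(s)}\le M$, where $s\ge2\nu+1/4$ and $s>1/2$.

(A4) $\mathrm E\varepsilon=0$, $\mathrm E\varepsilon^4\le M$ and $N(g)\le M$, where $\beta\ge b$.

No smoothness of $f$ is needed. Condition A3 covers the whole range $s>2\nu+1/2$ of Huang and Fan's root-$n$ result. For large $M$, Condition A4 admits normal and logistic errors. From now on $n$ is large, and $c$ and $C$ are positive constants that depend only on $\nu,s,\beta,M,w$, the kernels and the index $\gamma$ defined next.

Let $\Psi_0$ be the class of Borel functions with $|\psi|\le1$. For $0<\gamma<1$, let $\Psi_\gamma$ consist of those that also satisfy $|\psi(y)-\psi(z)|\le|y-z|^\gamma$. The loss is

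$$\|\hat\theta-\theta_\nu\|_{\Psi_\gamma}=\sup_{\psi\in\Psi_\gamma}|\hat\theta(\psi)-\theta_\nu(\psi)|.$$

Estimators are understood to have measurable loss. For (3.2) this holds because dominated convergence reduces the supremum to a countable one. Define

$$r_n=\begin{cases}n^{-(\beta+a+\gamma)/(2\beta+1)}&\text{if }a+\gamma<1/2,\\ n^{-1/2}\ell_n&\text{if }a+\gamma=1/2,\\ n^{-1/2}&\text{if }a+\gamma>1/2,\end{cases} \tag{4.1}$$

where, on the boundary $a+\gamma=1/2$,

$$\ell_n=\begin{cases}(\log n)^{1/2}&\text{if }\gamma=0\ \ (\text{that is, }\nu=1,\ s\ge4),\\ 1&\text{if }\nu\ge1\text{ and }s<s^*,\\ \log n&\text{otherwise.}\end{cases}$$

**Theorem 4.1.** *Under Conditions A, for each $0\le\gamma<1$ the estimator (3.2) satisfies*

$$\mathrm E\|\hat\theta_\nu-\theta_\nu\|_{\Psi_\gamma}\le Cr_n.$$

The same estimator is faster when $m$ has no critical points on the support of $w$.

**Theorem 4.2.** *Assume Conditions A with $s\ge\max(2\nu+1,2)$, and suppose that $|m'|\ge1/M$ on the support of $w$. Then $\mathrm E\|\hat\theta_\nu-\theta_\nu\|_{\Psi_0}\le Cn^{-1/2}$.*

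Two lemmas control the part of the error that comes from not knowing $m$.

**Lemma 4.1.** *Under Conditions A, for $k=1,2$ and all $u\in L_2[-1,1]$,*

$$\sup_x\mathrm E\{\hat m(x)-m(x)\}^4\le C/n,\qquad\mathrm E|\langle\tilde m_k-m,u\rangle|^2\le C\|u\|_2^2/n.$$

**Lemma 4.2.** *Under Conditions A, the variable $Z=\sup_{|\Phi|_b\le1}|\hat B(\Phi,\Phi)-B(\Phi,\Phi)|$ satisfies $\mathrm EZ\le Cn^{-1/2}$.*

**Remark 1.** For one fixed $\psi\in\Psi_0$, the rate $n^{-1/2}$ is attained under Conditions A by $\langle\tilde m_1,A\tilde m_2\rangle$ computed from the responses $\psi(Y_i)$. This follows from (6.5) below, since the second bound in Lemma 4.1 only needs conditionally centred errors with bounded conditional variance. The slower rates in (4.1) are thus entirely the price of uniformity.

**Remark 2.** The estimator does not depend on $\gamma$, nor on $s$ once $s\ge1$. It does use $\beta$. Adaptation to $\beta$, and smoothness below the ranges in Conditions A, are not treated here.

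## 5. Lower bounds

The rate (4.1), including the factor $\ell_n$, cannot be improved.

**Theorem 5.1.** *Let $w$, $\nu$, $s$ and $\beta$ be as in Conditions A, let $0\le\gamma<1$, and let $M$ exceed a constant depending on $\nu$, $s$ and $\beta$. Then*

$$\inf_{\hat\theta}\,\sup\,\mathrm E\|\hat\theta-\theta_\nu\|_{\Psi_\gamma}\ge cr_n,$$

*where the supremum is over all $(m,f,g)$ satisfying Conditions A. The bound already holds with uniform design, a known $m$ that may depend on $n$, and symmetric bounded errors of known variance.*

Hence $n^{-1/2}$ is attainable over $\Psi_\gamma$ when $\gamma>1/2-a$, and is not attainable when $\gamma<1/2-a$. For the linear functionals $\int\psi g$ the dividing value is $1/2$. The next theorem shows that independence is needed for the shift by $a$.

**Theorem 5.2.** *Let $\nu\ge1$, with $w,s,\beta,\gamma$ and $M$ as in Theorem 5.1. Consider all laws of $(X,Y)$ such that $X$ is uniform, the conditional density of $Y$ given $X=x$ satisfies (A4) for each $x$, the conditional variance is constant, and $\|m_\psi\|_{(s)}\le M$ for all $\psi\in\Psi_0$. Over this class the minimax risk for the loss $\|\cdot\|_{\Psi_\gamma}$ is at least $cn^{-(\beta+\gamma)/(2\beta+1)}$ if $\gamma<1/2$, and at least $cn^{-1/2}\log n$ if $\gamma=1/2$.*

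Both theorems rest on one lemma. Put $q=2$ if $\gamma=0$ and $q=1$ if $\gamma>0$. Hellinger distance means the $L_2$ distance between square roots of densities.

**Lemma 5.1.** *Let $P_\omega$, for $\omega=(\omega_k)_{2\le k\le T}$ with $|\omega_k|\le2$, be laws of the sample whose Hellinger distances are at most the Euclidean distances $|\omega-\omega'|$. Write $\Theta_\omega(\psi_0,\psi)=Q(m_{\psi_0},m_\psi)$ under $P_\omega$. Suppose that there are $\psi_0\in\Psi_\gamma$ and complex numbers $d_k$ such that, for all $\omega,\omega'$ and all bounded $2\pi$-periodic $\psi$,*

$$(\Theta_{\omega'}-\Theta_\omega)(\psi_0,\psi)=\frac{n^{-1/2}}{2\pi}\int_0^{2\pi}\psi(y)\sum_k(\omega_k'-\omega_k)\operatorname{Re}(d_k\mathrm e^{-\mathrm iky})\,\mathrm dy. \tag{5.1}$$

*Then, for every estimator, the supremum of the risk over $\max_k|\omega_k|\le1$ is at least*

$$cn^{-1/2}\Big\{\sum_j2^{-j\gamma q}\Big(\sum_{k\in\Lambda_j,\ 2\le k\le T}|d_k|^2\Big)^{q/2}\Big\}^{1/q}. \tag{5.2}$$

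**Remark 3.** The bounds for $\gamma=0$ remain true if $\Psi_0$ is replaced by the indicators of Borel sets. The proof of Lemma 5.1 uses the loss only through the distance between two true functionals, so let $\Delta=\Theta_{\omega'}-\Theta_\omega$ and $\Delta[E]=\Delta(1_E,1_E)$. Then

$$2\Delta(1_E,1_F)=\Delta[E\cup F]+\Delta[E\cap F]-\Delta[E\setminus F]-\Delta[F\setminus E].$$

Since $\psi=\int_0^1(1_{\{\psi>t\}}-1_{\{\psi<-t\}})\,\mathrm dt$, it follows that $\sup_{\Psi_0}|\Delta(\psi,\psi)|\le8\sup_E|\Delta[E]|$.

## 6. Proofs

We use two classical facts (Stein 1993, Chapter VIII, Section 1). The first is van der Corput's lemma. If $\varphi$ is real with $k\ge2$ continuous derivatives and $|\varphi^{(k)}|\ge\tau$ on an interval $I$, and $F$ is absolutely continuous, then

$$\Big|\int_IF\mathrm e^{\mathrm i\lambda\varphi}\Big|\le C_k(\tau|\lambda|)^{-1/k}\Big(\sup_I|F|+\int_I|F'|\Big). \tag{6.1}$$

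The second is the stationary phase formula. For $\nu\ge1$ and smooth $F$ with compact support, as $\lambda\to\infty$,

$$\lambda^{1/(2\nu)}\int F(x)\mathrm e^{\mathrm i\lambda x^{2\nu}}\mathrm dx\to\nu^{-1}\Gamma\Big(\frac1{2\nu}\Big)\mathrm e^{\mathrm i\pi/(4\nu)}F(0). \tag{6.2}$$

**Proof of Lemma 2.1.** We may take $|\Phi|_{2\nu+1}=1$. For $\nu=0$, the measure $\mu_\Phi$ has bounded total variation and is supported in $[-M,M]$, which suffices.

Let $\nu\ge1$. By the product and chain rules, each term of $L(\Phi\circ m)$ contains at least one derivative of $m$, and the orders of these derivatives add up to at most $2\nu$. Take out a factor of highest order. The remaining factors are Lipschitz, so $\mathcal F\mu_\Phi(t)$ and its derivative are sums of a bounded number of integrals

$$\int m^{(l)}(x)F(x)\mathrm e^{\mathrm itm(x)}\mathrm dx,\qquad1\le l\le2\nu,\qquad\|F\|_{(1)}\le C. \tag{6.3}$$

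*Localization.* We use a stopping-time decomposition of the kind in Fefferman and Phong (1978). Define the continuous function

$$\rho(x)=\max_{1\le k\le[s]}|m^{(k)}(x)|^{1/(s-k)}\le C.$$

The integrand in (6.3) vanishes where $\rho=0$. If $\rho_0=\rho(x_0)>0$, put $\varphi(y)=\rho_0^{-s}m(x_0+\rho_0y)$. Then $\max_{1\le k\le[s]}|\varphi^{(k)}(0)|=1$, and $\varphi^{([s])}$ has Hölder constant at most $M$. Choose $0<c_1\le1/3$ with $Mc_1^{s-[s]}\le1/2$. Downward induction on $k$ gives

$$|\varphi^{(k)}(y)-\varphi^{(k)}(0)|\le1/2\qquad\text{for }|y|\le c_1,\ 1\le k\le[s],$$

wherever $\varphi$ is defined. On this range all these derivatives are bounded by $3/2$, and one of them has modulus at least $1/2$ throughout. In particular, $c\rho_0\le\rho(x)\le C\rho_0$ for $|x-x_0|\le c_1\rho_0$.

Call a closed dyadic subinterval $I$ of $[-1,1]$ admissible if $|I|\le c_1\max_I\rho$. The maximal admissible intervals have disjoint interiors and cover $\{\rho>0\}$. Fix one of them, and let $x_0$ maximize $\rho$ on it. Either $I=[-1,1]$ or the parent of $I$ is not admissible, so $c\rho_0\le|I|\le c_1\rho_0$. The part of (6.3) over $I$ equals

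$$\rho_0^{1+s-l}\mathcal I,\qquad\mathcal I=\int\varphi^{(l)}(y)F(x_0+\rho_0y)\mathrm e^{\mathrm i\lambda\varphi(y)}\mathrm dy,\qquad\lambda=t\rho_0^s,$$

where $y$ ranges over a subinterval of $[-c_1,c_1]$.

*The rescaled integral.* Put $\alpha=\min(1,s-2\nu)$ and $a'=\alpha/(2\nu)$. We claim that $|\mathcal I|\le C(1+|\lambda|)^{-a'}$. Only $|\lambda|\ge1$ needs proof. Let $k$ be an index with $|\varphi^{(k)}|\ge1/2$ throughout.

(i) If $l=1$, integration by parts gives $|\mathcal I|\le C/|\lambda|$.

(ii) Let $l\ge2$ and $k\le2\nu$. Then (6.1) holds with the factor $C|\lambda|^{-1/(2\nu)}$. For $k=1$ this follows by integration by parts, because $|\varphi''|\le3/2$. The amplitude in $\mathcal I$ is Hölder of order $\alpha$. Its linear interpolant on $J$ equal pieces has error at most $CJ^{-\alpha}$ and variation at most $CJ^{1-\alpha}$. Hence

$$|\mathcal I|\le C(J^{-\alpha}+J^{1-\alpha}|\lambda|^{-1/(2\nu)}),$$

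and $J=\lceil|\lambda|^{1/(2\nu)}\rceil$ gives the claim.

(iii) Let $l\ge2$ and $k>2\nu$. By Rolle's theorem, $\varphi^{(l)}$ and $\varphi^{(l+1)}$ have at most $k$ zeros each. The range therefore splits into a bounded number of intervals on which $|\varphi^{(l)}|$ is monotone. Split each of these according to $\tau<|\varphi^{(l)}|\le2\tau$, for $\tau=1,1/2,1/4,\ldots$. On such a piece the amplitude has supremum and variation at most $C\tau$. By (6.1),

$$|\mathcal I|\le C\sum_\tau\tau^{1-1/l}|\lambda|^{-1/l}\le C|\lambda|^{-1/(2\nu)}.$$

This proves the claim.

*Summation.* On each maximal interval, both $|I|$ and $\rho(x)$ are comparable to $\rho_0$. Adding the contributions gives

$$\mu_\Phi^\sharp(t)\le C\int_{-1}^1\rho^{s-2\nu}(1+|t|\rho^s)^{-a'}\mathrm dx.$$

Since $sa\le s-2\nu$ and $\rho$ is bounded, the asserted inequality holds with

$$e_j=C\int_{-1}^1(2^j\rho^s)^a(1+2^j\rho^s)^{-a'}\mathrm dx.$$

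We have $0<a\le a'$, so $e_j\le C$. If $s<s^*$, then $a<a'$. The sum of the integrands over $j$ is then bounded by two geometric series, uniformly in $x$. □

**Proof of Lemma 4.1.** Consider a regressogram with $J$ bins, and put $\alpha=\min(s,1)$. A bin count $V$ is binomial with mean at least $cn/J$. Hence $P(V=0)\le\mathrm e^{-cn/J}$, and $\mathrm E(V^{-k};V\ge1)\le C(J/n)^k$ for $k=1,2$.

On an empty bin the error is at most $M$. On an occupied bin it is a term bounded by $CJ^{-\alpha}$ plus the average of $V$ errors. Its fourth moment at any point is therefore at most

$$C\{J^{-4\alpha}+(J/n)^2+\mathrm e^{-cn/J}\}.$$

Given the design, the averages in different bins are centred and independent. Also $|\int_Iu|^2\le2J^{-1}\int_I|u|^2$ for each bin $I$. So the inner product of the error with $u$ has second moment at most

$$C\|u\|_2^2(J^{-2\alpha}+n^{-1}+\mathrm e^{-cn/J}).$$

Insert the two choices of $J$ and use $\alpha>1/2$. Truncation to $[-M,M]$ does not increase the pointwise error. □

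**Proof of Lemma 4.2.** Put $s_0=2\nu+1/4$. For small $h$,

$$Q(u,v)-\langle u,Av\rangle=Q(u-Su,v-Sv),$$

and $|(u-Su)^{(\nu)}|\le Ch^{\nu+1/4}\|u\|_{(s_0)}$ on the support of $w$. For such $u$ we also have $Au=LSu+SLu-SLSu$. The kernel of $A$ is bounded by $Ch^{-2\nu-1}$ and vanishes for $|x-y|>2h$. Since $h^{4\nu+1}=1/n$, these facts give

$$\begin{gathered}|Q(u,v)-\langle u,Av\rangle|\le Cn^{-1/2}\|u\|_{(s_0)}\|v\|_{(s_0)},\\ \|Au\|_2\le C\|u\|_{(s_0)},\qquad\|A\|_{\mathrm{HS}}^2\le Cn,\end{gathered} \tag{6.4}$$

where HS denotes the Hilbert–Schmidt norm.

Suppose that $\|v_k\|_{(s_0)}\le1$. Let $z_1,z_2$ be independent random functions with $\mathrm E|\langle z_k,u\rangle|^2\le\zeta^2\|u\|_2^2$ for all $u$, where $\zeta^2\ge1/n$. Then

$$\mathrm E|\langle z_1,Az_2\rangle|^2\le\zeta^2\,\mathrm E\|Az_2\|_2^2\le\zeta^4\|A\|_{\mathrm{HS}}^2.$$

Expanding and using (6.4), we obtain

$$\mathrm E|\langle v_1+z_1,A(v_2+z_2)\rangle-Q(v_1,v_2)|^2\le C(n^{-1}+\zeta^2+n\zeta^4)\le Cn\zeta^4. \tag{6.5}$$

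Let $\mathrm E_0$ denote expectation given parts 1 and 2 of the sample, and take $\zeta^2=n^{-1}+\|\hat m-m\|_4^4$. By Taylor's theorem,

$$\hat v_k(\Phi)-\Phi\circ m=\Phi'(\hat m)(\tilde m_k-m)+R,\qquad|R|\le|\Phi|_2(\hat m-m)^2,$$

where $R$ is determined by part 1. Lemma 4.1 then gives

$$\mathrm E_0|\langle\hat v_k(\Phi)-\Phi\circ m,u\rangle|^2\le C|\Phi|_2^2\zeta^2\|u\|_2^2.$$

Apply this to $\phi_l(t)=\exp\{\mathrm i\pi lt/(2M)\}$, $l\in\mathbb Z$, and put $p=\max(s_0,2)$. The chain rule gives

$$|\phi_l|_2+\|\phi_l\circ m\|_{(s_0)}\le C(1+|l|)^p.$$

For $\nu\ge1$ this uses that $m$ is Lipschitz, so that $\phi_l\circ m$ has Hölder constant of order $1/4$ at most $C|l|^{1/4}$. By (6.5) and bilinearity,

$$\mathrm E_0|(\hat B-B)(\phi_l,\phi_{l'})|^2\le Cn\zeta^4(1+|l|)^{2p}(1+|l'|)^{2p}.$$

Now let $|\Phi|_b\le1$. Multiply $\Phi$ by a fixed smooth cut-off that equals one near $[-M,M]$ and is supported in $(-2M,2M)$. This changes neither $B$ nor $\hat B$. The product has a Fourier series $\sum c_l\phi_l$ with $\sum|c_l|^2(1+|l|)^{2b}\le C$, which converges uniformly with $b-1$ derivatives. By the Cauchy–Schwarz inequality,

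$$Z^2\le C\sum_{l,l'}(1+|l|)^{-2b}(1+|l'|)^{-2b}|(\hat B-B)(\phi_l,\phi_{l'})|^2.$$

Since $b-p>1/2$, it follows that $\mathrm E_0Z\le Cn^{1/2}\zeta^2$. Finally, $\mathrm E\zeta^2\le C/n$ by Lemma 4.1. □

**Proof of Theorem 4.1.** *Two deterministic bounds.* The Cauchy–Schwarz inequality and Plancherel's theorem give $\|v\|_1\le C\|v^\sharp\|_2$. Applied to the derivatives of $g$ and $\hat g$, this yields

$$|G_\psi|_b\le CN(g),\qquad|\hat G_\psi|_b\le CN(\hat g)\qquad\text{for all }\psi\in\Psi_0. \tag{6.6}$$

We also have

$$\sup_{\psi\in\Psi_\gamma}\Big|\int\psi v\Big|\le C\Big\{\sum_j\big(2^{-j\gamma}\|v^\sharp1_{\Lambda_j}\|_2\big)^q\Big\}^{1/q}. \tag{6.7}$$

For $\gamma=0$ this is the inequality just quoted. For $\gamma>0$, write $\psi=\sum_{j\ge0}\psi^{[j]}$, where $\psi^{[0]}=H*\psi$ and $\psi^{[j]}=(H_{2^j}-H_{2^{j-1}})*\psi$. Then $\|\psi^{[j]}\|_\infty\le C2^{-j\gamma}$ and $\psi^{[j]}=H_{2^{j+1}}*\psi^{[j]}$. Hence

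$$\Big|\int\psi^{[j]}v\Big|\le C2^{-j\gamma}\|H_{2^{j+1}}*v\|_1\le C2^{-j\gamma}\sum_{k\le j+2}\|v^\sharp1_{\Lambda_k}\|_2,$$

and summation over $j$ gives (6.7).

*The error of $\hat g$.* Put $D=m-\hat m-\hat c$, so that $|D|\le4M$, and let $\eta=|\int Df|+\int D^2f$. The definition of $\hat c$ gives $\mathrm E(\int Df)^2\le C/n$. Moreover,

$$\int D^2f\le\int(m-\hat m)^2f+\Big(\int Df\Big)^2.$$

Thus $\mathrm E\eta^2\le C/n$ by Lemma 4.1.

Given parts 1 and 2, the residuals $\varepsilon_i+D(X_i)$ are independent and have bounded second moments. Their characteristic function is $\kappa\,\mathcal Fg$, where $\kappa(t)=\int\mathrm e^{\mathrm itD}f$. Taylor's theorem gives

$$|\kappa(t)-1|+|\kappa'(t)|\le C\min\{1,\eta(1+|t|)^2\}.$$

Let $u=\hat g-g$ and $\chi_T=\chi(\cdot/T)$, and let $\hat\phi$ be the empirical characteristic function of the residuals. Then

$$\mathcal Fu=\chi_T(\hat\phi-\kappa\mathcal Fg)+\chi_T(\kappa-1)\mathcal Fg-(1-\chi_T)\mathcal Fg.$$

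Both $\hat\phi(t)$ and $\hat\phi'(t)$ have conditional variance at most $C/n$, so

$$\mathrm E_0u^\sharp(t)^2\le Cn^{-1}1_{\{|t|\le2T\}}+Cg^\sharp(t)^2\big[1_{\{|t|\ge T\}}+\min\{1,\eta^2(1+|t|)^4\}\big]. \tag{6.8}$$

In particular $\mathrm E_0N(\hat g)^2\le C$, because $T^{2\beta+1}=n$.

*Decomposition.* Write

$$\hat\theta_\nu(\psi)-\theta_\nu(\psi)=(\hat B-B)(\hat G_\psi,\hat G_\psi)+B(\hat G_\psi+G_\psi,\hat G_\psi-G_\psi). \tag{6.9}$$

By (6.6), the first term is at most $CN(\hat g)^2Z$ in modulus for all $\psi$. Given parts 1 and 2, the variables $N(\hat g)$ and $Z$ are independent. The expectation of this bound is therefore at most $C\,\mathrm EZ\le Cn^{-1/2}$.

By (2.2), the second term is $\int\psi\,(\mu_\Phi*u)$ with $\Phi=\hat G_\psi+G_\psi$. We have $(\mu_\Phi*u)^\sharp\le2\mu_\Phi^\sharp u^\sharp$. Lemma 2.1, (6.6) and (6.7) bound this term, for all $\psi\in\Psi_\gamma$ at once, by $C\{1+N(\hat g)\}W$, where

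$$W=\Big\{\sum_j\big(2^{-j(a+\gamma)}e_j\|u^\sharp1_{\Lambda_j}\|_2\big)^q\Big\}^{1/q}.$$

By the Cauchy–Schwarz inequality it remains to show that $(\mathrm EW^2)^{1/2}\le Cr_n$. From (6.8) and (A4),

$$\big(\mathrm E\|u^\sharp1_{\Lambda_j}\|_2^2\big)^{1/2}\le C\big\{n^{-1/2}2^{j/2}1_{\{2^j\le4T\}}+2^{-j\beta}1_{\{2^j\ge T\}}+n^{-1/2}2^{-j(\beta-2)}\big\}.$$

Since $\beta\ge3$, Minkowski's inequality gives

$$(\mathrm EW^2)^{1/2}\le Cn^{-1/2}\Big[\Big\{\sum_{2^j\le4T}\big(2^{j(1/2-a-\gamma)}e_j\big)^q\Big\}^{1/q}+T^{1/2-a-\gamma}+1\Big].$$

The square bracket is $O(T^{1/2-a-\gamma})$ if $a+\gamma<1/2$, and $O(1)$ if $a+\gamma>1/2$. On the boundary it is $O\{(\log n)^{1/q}\}$ in general. It is $O(1)$ there if $\nu\ge1$ and $s<s^*$, because then $\sum e_j\le C$. This is (4.1). □

**Proof of Theorem 4.2.** Let $F$ be $L(\Phi\circ m)$ or $mL(\Phi\circ m)$. The function $F/m'$, taken as zero off the support of $w$, is Lipschitz with constant at most $C|\Phi|_{2\nu+1}$. One integration by parts in (2.3) gives

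$$\mu_\Phi^\sharp(t)\le C|\Phi|_{2\nu+1}(1+|t|)^{-1}.$$

The preceding proof now applies with $a=1$ and $e_j=C$. □

**Proof of Lemma 5.1.** Give $\omega$ the prior density $\varpi(\omega)=\prod_k\cos^2(\pi\omega_k/2)1_{\{|\omega_k|\le1\}}$. We first show that, for any possibly randomized estimator $\hat\omega$ and any real vector $\xi\ne0$,

$$\mathrm E|\xi^{\mathrm T}(\hat\omega-\omega)|\ge|\xi|/24. \tag{6.10}$$

This is an absolute-error form of the van Trees inequality (cf. Gill and Levit 1995).

Let $p(\omega,z)$ be the joint density of the parameter and the data, including any randomization, and put $v=\xi/(6|\xi|)$. The partial derivatives of $\varpi^{1/2}$ are orthogonal in $L_2$, each with norm $\pi/2$. So the Hellinger distance between $p(\omega,z)$ and $p(\omega+v,z)$ is at most $(\pi/2+1)|v|\le1/2$. The minimum of the two densities then has integral at least $1/2$, and

$$\begin{aligned}2\,\mathrm E|\xi^{\mathrm T}(\hat\omega-\omega)|&=\int|\xi^{\mathrm T}(\hat\omega-\omega)|\,p(\omega,z)+\int|\xi^{\mathrm T}(\hat\omega-\omega-v)|\,p(\omega+v,z)\\&\ge\xi^{\mathrm T}v/2.\end{aligned}$$

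This proves (6.10).

Now let $\hat\omega$ be a fresh draw from the posterior. It has the same joint law with the data as $\omega$. If $R$ is the Bayes risk of a given estimator of $\theta_\nu$ and $\Delta=\Theta_{\hat\omega}-\Theta_\omega$, the triangle inequality gives

$$\mathrm E\sup_{\psi\in\Psi_\gamma}|\Delta(\psi,\psi)|\le2R.$$

For $\psi\in\Psi_\gamma$, the functions $\psi_\pm=(\psi_0\pm\psi)/2$ belong to $\Psi_\gamma$, and $\Delta(\psi_0,\psi)=\Delta(\psi_+,\psi_+)-\Delta(\psi_-,\psi_-)$. Therefore (5.1) implies

$$R\ge cn^{-1/2}\,\mathrm E\sup_\psi\int_0^{2\pi}\psi V,\qquad V(y)=\sum_k(\hat\omega_k-\omega_k)\operatorname{Re}(d_k\mathrm e^{-\mathrm iky}), \tag{6.11}$$

where the supremum is over periodic $\psi\in\Psi_\gamma$.

Let $\xi(y)$ have coordinates $\operatorname{Re}(d_k\mathrm e^{-\mathrm iky})$. Then $|\xi(y)|\le|d|$ and $\int_0^{2\pi}|\xi|^2=\pi|d|^2$, so $\int_0^{2\pi}|\xi|\ge\pi|d|$. Applying (6.10) at each $y$ gives

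$$\mathrm E\int_0^{2\pi}|V|\ge c\Big(\sum_k|d_k|^2\Big)^{1/2}. \tag{6.12}$$

For $\gamma=0$, take $\psi=\operatorname{sign}V$ in (6.11), and the proof is complete.

For $\gamma>0$ and $j\ge1$, let $K_j=H_{2^j}-H_{2^{j-2}}$. Its Fourier transform is real and equals one on $\Lambda_j$. Take

$$\psi=c_2\sum_{j\ge1}2^{-j\gamma}K_j*\operatorname{sign}(K_j*V).$$

The $j$th term is periodic, is bounded by $C2^{-j\gamma}$, and has derivative bounded by $C2^{j(1-\gamma)}$. Since $\sum_j2^{-j\gamma}\min(1,2^j\delta)\le C\delta^\gamma$, we have $\psi\in\Psi_\gamma$ for a small constant $c_2$. Also,

$$\int_0^{2\pi}\psi V=c_2\sum_j2^{-j\gamma}\int_0^{2\pi}|K_j*V|.$$

The function $K_j*V$ has the same form as $V$, with $d_k\mathcal FK_j(k)$ in place of $d_k$. Applying (6.12) to each term gives (5.2). □

**Proof of Theorem 5.1.** *The error densities.* Let $g_0$ be the convolution of three uniform densities on $[-\pi,\pi]$ with a smooth symmetric density supported in $[-1,1]$. It is smooth, symmetric and supported in $[-11,11]$. Its Fourier transform has a zero of order at least three at each non-zero integer, and

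$$\int vg_0=\frac1{2\pi}\int_0^{2\pi}v\qquad\text{for bounded }2\pi\text{-periodic }v. \tag{6.13}$$

Define

$$u_\omega(e)=n^{-1/2}\sum_{2\le k\le T}\omega_k\cos ke,\qquad g_\omega=g_0(1+u_\omega).$$

For large $n$ we have $|u_\omega|\le2Tn^{-1/2}\le1/4$. Each $g_\omega$ is thus a symmetric density with the same variance as $g_0$. Because $\mathcal Fg_0$ and its derivative decrease rapidly,

$$(g_0u_\omega)^\sharp(t)\le Cn^{-1/2}\{1+(|t|-T)_+\}^{-\beta-1}.$$

Since $T^{2\beta+1}=n$, the norm $N(g_\omega)$ is bounded by a constant depending only on $\beta$. So (A4) holds for large $M$.

Take $f=1/2$ and fix $m$ satisfying (A3). By (6.13), the squared Hellinger distance between two laws of the sample is at most

$$n\int g_0(u_\omega-u_{\omega'})^2=|\omega-\omega'|^2/2.$$

Put $c_0=1/(2M+22)$, and let $\psi_0(y)$ be $c_0y$ truncated to $[-1/2,1/2]$. Then $\psi_0\in\Psi_\gamma$, and $m_{\psi_0}=c_0m$ for every $\omega$. For periodic $\psi$, integration by parts and (6.13) give

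$$(\Theta_{\omega'}-\Theta_\omega)(\psi_0,\psi)=\frac{c_0}{2\pi}\int Lm(x)\int_0^{2\pi}\psi(y)\,u_{\omega'-\omega}\{y-m(x)\}\,\mathrm dy\,\mathrm dx.$$

This is (5.1) with

$$d_k=c_0\int\mathrm e^{\mathrm ikm}Lm=c_0Q(m,\mathrm e^{\mathrm ikm}).$$

It remains to choose $m$.

*A constant.* If $\nu=0$, take $m\equiv1$. Then $|d_k|=c_0\int w$, and (5.2) is of order $r_n$.

*A critical point.* If $\nu\ge1$, take $m(x)=(x-x_0)^{2\nu}$, where $w(x_0)>0$. Then $Lm(x_0)=(-1)^\nu(2\nu)!\,w(x_0)\ne0$. By (6.2), $|d_k|\ge ck^{-1/(2\nu)}$ for all large $k$. For some fixed $j_0$, the bound (5.2) is therefore at least

$$cn^{-1/2}\Big\{\sum_{j_0\le j\le\log_2T}2^{jq\{1/2-1/(2\nu)-\gamma\}}\Big\}^{1/q}.$$

This is of order $r_n$ when $s\ge s^*$. For every $s$ it is at least $cn^{-1/2}$, which also settles the case $s<s^*$, $a+\gamma\ge1/2$.

*A ripple.* Finally, let $\nu\ge1$, $s<s^*$ and $a+\gamma<1/2$. Take

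$$m(x)=\delta\cos(\delta^{-1/s}x),\qquad\delta=\tau/T,$$

with a small constant $\tau\le1$. Then $\|m\|_{(s)}\le3$. For $k\le T$ we have $k\delta\le\tau$, and the chain rule gives

$$|(\mathrm e^{\mathrm ikm})^{(\nu)}-\mathrm ikm^{(\nu)}|\le C(k\delta)^2\delta^{-\nu/s}.$$

By the Riemann–Lebesgue lemma, $Q(m,m)\ge c\delta^{2-2\nu/s}$ for large $n$. Hence

$$|d_k|\ge c_0k\delta^{2-2\nu/s}(c-C\tau),$$

where $c$ and $C$ do not depend on $\tau$. Fix $\tau<c/(2C)$. Then $|d_k|$ is at least a constant multiple of $T^{-a}$ for $T/4\le k\le T$. The block with $T/2<2^j\le T$ in (5.2) gives a lower bound of order $n^{-1/2}T^{1/2-a-\gamma}=r_n$. □

**Proof of Theorem 5.2.** With $g_0$ and $u_\omega$ as above, let $Y$ given $X=x$ have density

$$g_0(y)\big[1+x^\nu\{\tfrac12\cos y+u_\omega(y)\}\big].$$

The square bracket is at least $1/4$. As before, these densities are symmetric, have the variance of $g_0$ and satisfy (A4), and the Hellinger condition holds. Each $m_\psi$ is a linear combination of $1$ and $x^\nu$ with bounded coefficients, and

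$$m_\psi^{(\nu)}=\nu!\int\psi(y)\{\tfrac12\cos y+u_\omega(y)\}g_0(y)\,\mathrm dy.$$

Take $\psi_0(y)=\tfrac12\cos y$, which lies in $\Psi_\gamma$. By (6.13), $m_{\psi_0}^{(\nu)}=\nu!/8$ for all $\omega$. Thus (5.1) holds with $d_k=(\nu!)^2\int w/8$ for every $k$, and (5.2) gives both bounds. □

## References

Bickel, P.J. and Ritov, Y. (1988) Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A*, **50**, 381–393.

Breiman, L. and Friedman, J.H. (1985) Estimating optimal transformations for multiple regression and correlation. *J. Amer. Statist. Assoc.*, **80**, 580–598.

Chatterjee, S. (2021) A new coefficient of correlation. *J. Amer. Statist. Assoc.*, **116**, 2009–2022.

Cowling, M., Disney, S., Mauceri, G. and Müller, D. (1990) Damping oscillatory integrals. *Invent. Math.*, **101**, 237–260.

Dette, H. and Han, F. (2026) Efficient estimation of measures of functional dependence. arXiv:2610.25421.

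Doksum, K. and Samarov, A. (1995) Nonparametric estimation of global functionals and a measure of the explanatory power of covariates in regression. *Ann. Statist.*, **23**, 1443–1473.

Donoho, D.L. and Nussbaum, M. (1990) Minimax quadratic estimation of a quadratic functional. *J. Complexity*, **6**, 290–323.

Escanciano, J.C. and Jacho-Chávez, D.T. (2012) $\sqrt n$-uniformly consistent density estimation in nonparametric regression models. *J. Econometrics*, **167**, 305–316.

Fan, J. (1991) On the estimation of quadratic functionals. *Ann. Statist.*, **19**, 1273–1294.

Fefferman, C. and Phong, D.H. (1978) On positivity of pseudo-differential operators. *Proc. Natl. Acad. Sci. USA*, **75**, 4673–4674.

Gill, R.D. and Levit, B.Y. (1995) Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, **1**, 59–79.

Huang, L.-S. and Fan, J. (1999) Nonparametric estimation of quadratic regression functionals. *Bernoulli*, **5**, 927–949.

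Laurent, B. (1996) Efficient estimation of integral functionals of a density. *Ann. Statist.*, **24**, 659–681.

Liang, T. (2021) How well generative adversarial networks learn distributions. *J. Mach. Learn. Res.*, **22**(228), 1–41.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008) Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Schick, A. and Wefelmeyer, W. (2009a) Convergence rates of density estimators for sums of powers of observations. *Metrika*, **69**, 249–264.

Schick, A. and Wefelmeyer, W. (2009b) Non-standard behavior of density estimators for sums of squared observations. *Statist. Decisions*, **27**, 55–73.

Schick, A. and Wefelmeyer, W. (2013) Uniform convergence of convolution estimators for the response density in nonparametric regression. *Bernoulli*, **19**, 2250–2276.

Stein, E.M. (1993) *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*. Princeton, NJ: Princeton University Press.

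Uppal, A., Singh, S. and Póczos, B. (2019) Nonparametric density estimation and convergence rates for GANs under Besov IPM losses. In *Advances in Neural Information Processing Systems*, Vol. 32.
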